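# Worst-Case Rule Complexity of Nonstationary Fuzzy Neural Networks: An Exact Type-1 Count and Exponential Type-2 Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonstationary fuzzy neural network (NFNN) combines $T$ perturbed copies of a type-1 network with $n$ rules, and is usually regarded as a cheap substitute for a type-2 system. We show that it can be exponentially more compact than one. We consider product inference, averages of normalized sub-networks with consequents in $[0,1]$, and uniform error $\varepsilon<1/2$. Put $s=\lceil(1-2\varepsilon)T\rceil$. In the worst case, exactly $n^{s}$ type-1 rules are needed to replace such an NFNN. An interval type-2 system needs at least $n^{s-2}$ rules if its consequents obey a bound fixed in advance, and at least $n^{s/8}$ rules otherwise. The replacing system may use arbitrary membership functions. We also obtain lower bounds for smaller ensembles, for voting, and for general type-2 systems with consequents in $[0,1]$ that average their $\alpha$-planes. The main tool is a structure theorem: on suitable comparison data, a signed sum of $N$ product rules behaves as a decision tree with at most $N$ leaves. The extremal networks have very narrow membership functions, with widths determined by Ramsey's theorem.

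**Keywords:** fuzzy system; nonstationary fuzzy neural network; type-2 fuzzy system; rule complexity; sign-rank

**MSC:** 68T07; 68Q17

## 1. Introduction

Type-2 fuzzy systems describe uncertainty through fuzzy membership grades, and pay for this with a type-reduction step [1–3]. Nonstationary fuzzy sets [4] instead perturb the parameters of a type-1 system and evaluate it repeatedly. The two mechanisms were compared on a control task in [5], and a trainable NFNN was proposed in [6]. Zhang, Yu and Jia [7] added decentralized training and learned weights for the sub-networks. With thirty sub-networks, they reported higher accuracy than an interval type-2 network on all eight of their classification datasets.

This raises a question that experiments cannot settle: how many type-1 or type-2 rules are $T$ sub-networks worth? Existing comparisons of fuzzy architectures describe structural differences [8] or count the regions into which a system divides its input space [9]. To our knowledge, they give no lower bound on the size of a type-2 system that approximates an NFNN.

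The closest lower bounds come from the theory of sign-rank, since a thresholded type-1 system is the sign of a sum of products. Exponential sign-rank bounds were proved by Forster [10] and by Razborov and Sherstov [11]. Bouland et al. [12] treated gapped majorities, and Bun, Mande and Thaler [13] showed that sign-rank can grow quasi-polynomially under intersection. Such results yield separations in particular parameter ranges, and we derive one in Section 6. They do not give the exact cost for every $n$, $T$ and $\varepsilon$. A related advantage of using many active experts, for vector-valued mixtures of experts, is proved in [14].

Our argument uses Ramsey's theorem to make a computation depend only on the order of its inputs, an idea that goes back at least to [15]. It also uses a normal form for long sequences of vectors, of the kind found by Pór [16], for which we include a proof. The main contributions, all for product inference, are as follows.

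(i) We determine the worst-case number of type-1 rules needed to approximate a normalized NFNN uniformly within $\varepsilon$. It is exactly $n^s$, where $s=\lceil(1-2\varepsilon)T\rceil$.

(ii) We prove that interval type-2 sets save at most a factor $n^2$ in the worst case, under any preassigned bound on the consequents. Without such a bound, the cost is still at least $n^{s/8}$.

(iii) We obtain the exact trade-off between the number and the size of type-1 sub-networks: the product of their rule counts must be at least $n^s$. We also give lower bounds for voting and for $\alpha$-plane averages.

(iv) We prove that, on sufficiently fine comparison data, the least number of rules of a type-1 classifier equals the least number of leaves of a decision tree.

Section 2 defines the models. Section 3 gives the upper bound, and Section 4 constructs the extremal network. The lower bounds are proved in Section 5 and illustrated in Section 6. Section 7 discusses their scope.

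## 2. Notations and Preliminaries

Write $[K]=\{1,\dots,K\}$. Throughout, $n\ge2$, $0\le\varepsilon<1/2$ and $s=\lceil(1-2\varepsilon)T\rceil$. The *oscillation* of a function on a finite set is its maximum minus its minimum.

**Type-1 system.** A system with $N$ rules on inputs $\mathbf x\in\mathbb R^m$ has firing strengths and output

$$
h_i(\mathbf x)=\prod_{l=1}^m A_{li}(x_l),\qquad y(\mathbf x)=\frac{\sum_{i=1}^N h_i(\mathbf x)v_i}{\sum_{i=1}^N h_i(\mathbf x)}. \tag{1}
$$

The functions $A_{li}:\mathbb R\to[0,1]$ and the real consequents $v_i$ are arbitrary. The denominator must be positive on the inputs considered.

**Interval type-2 system.** Rule $i$ has arbitrary lower and upper membership functions, whose products are $\underline h_i\le\overline h_i$, and a consequent interval $[v_i^-,v_i^+]$. We require $\sum_i\underline h_i>0$. The output is $y=(y^-+y^+)/2$, where [2]

$$
y^-=\min_{\underline h\le h\le\overline h}\frac{\sum_ih_iv_i^-}{\sum_ih_i},\qquad y^+=\max_{\underline h\le h\le\overline h}\frac{\sum_ih_iv_i^+}{\sum_ih_i}.
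$$

The function

$$
E(\tau)=\max_{\underline h\le h\le\overline h}\sum_ih_i(v_i^+-\tau)=\sum_{v_i^+>\tau}\overline h_i(v_i^+-\tau)+\sum_{v_i^+\le\tau}\underline h_i(v_i^+-\tau) \tag{2}
$$

is strictly decreasing and vanishes at $y^+$. Thus $y^+$ is attained by taking upper strengths where $v_i^+>y^+$ and lower strengths elsewhere. Statements about $y^-$ follow by changing the signs of the consequents.

**General type-2 system.** We use the $\alpha$-plane representation [3]. It consists of $N$-rule interval systems indexed by $\lambda\in(0,1)$, whose firing and consequent intervals shrink as $\lambda$ increases. The output is $\int_0^1\frac12(y_\lambda^-+y_\lambda^+)\,d\lambda$. A fixed weighted average of finitely many planes is the piecewise constant case.

**NFNN.** An $(n,T)$-network consists of $T$ copies of an $n$-rule system (1), with consequents in $[0,1]$ and

$$
A_{li}(x_l,t)=\exp\big(-(x_l-c_{li}(t))^2d_{li}^2\big),\qquad |c_{li}(t)-a_{li}|\le\alpha .
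$$

Its output is $F=\sum_tg_ty_t$, where $g_t\ge0$ and $\sum_tg_t=1$.

The sub-networks in [7] omit the denominator in (1), and both voting and averaging are mentioned there as ways of combining them. An average of such unnormalized outputs is simply an unnormalized network with $nT$ rules. Their vote is covered by Theorem 3 below.

A *subcube* of $\{0,1\}^C$ is obtained by fixing some coordinates, and a *half-cube* by fixing one. We use two forms of Ramsey's theorem [17]. Fix the number of colors and a target size $h$.

- For fixed $k$, any coloring of the $k$-subsets of a sufficiently large set is constant on the $k$-subsets of some set of size $h$.
- For fixed $C$ and sufficiently large sets $H_c$, any coloring of $\binom{H_1}{2}\times\dots\times\binom{H_C}{2}$ becomes constant after each $H_c$ is replaced by a suitable subset of size $h$.

## 3. Merging Algorithm

Normalized systems can be merged over a common denominator, a device familiar from [18]. If the $j$th system has strengths $h_{ji}$ and consequents $v_{ji}$, then

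$$
\sum_jg_jy_j=\frac{\sum_{\mathbf i}\big(\prod_jh_{ji_j}\big)\big(\sum_jg_jv_{ji_j}\big)}{\sum_{\mathbf i}\prod_jh_{ji_j}}, \tag{3}
$$

where $\mathbf i$ selects one rule from each system. The right side is a type-1 system whose rule count is the product of the original counts.

**Algorithm 1.** Merging an $(n,T)$-network into $r\le s$ systems.

1. Keep the $s$ sub-networks of largest weight, and replace the other outputs by $1/2$.
2. Divide the retained sub-networks into $r$ nonempty groups, and merge each group by (3).
3. Add the constant arising in step 1 to the consequents of one group. Output the sum of the groups.

**Proposition 1.** *Algorithm 1 has uniform error at most $\varepsilon$, and the product of its $r$ rule counts is $n^s$. For $r=1$, its consequents lie in $[0,1]$.*

**Proof.** The discarded weights sum to at most $(T-s)/T\le2\varepsilon$, and each discarded output is within $1/2$ of its replacement. The other statements follow from (3). □

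## 4. Nonstationary Fuzzy Neural Network with Comparison Rules

Fix $0<\alpha\le1/2$. There are $C=T(n-1)$ *comparisons* $c=(t,j)$, with $t\in[T]$ and $j\in[n-1]$. Each has two inputs $x_c$ and $x'_c$, so $m=2C$.

The rules are numbered $0,\dots,n-1$. All base centers are zero, and all inverse widths equal $\sqrt\beta$. The consequents are $v_0=0$ and $v_j=1$ for $j\ge1$. In sub-network $t$, the centers of rule $j\ge1$ for $x_{(t,j)}$ and $x'_{(t,j)}$ move to $\alpha$ and $-\alpha$, respectively. The weights are $g_t=1/T$.

The dataset is

$$
X_K=\{(p,q)\in[K]^C\times[K]^C:\ p_c\ne q_c\text{ for all }c\},
$$

placed in $[0,1]^m$ by $x_c=\alpha+p_c/(2K)$ and $x'_c=q_c/(2K)$. The *pattern* $z\in\{0,1\}^C$ of a point has $z_c=1$ exactly when $p_c>q_c$. Define

$$
f_t(z)=\max_jz_{(t,j)},\qquad f(z)=\frac1T\sum_{t=1}^Tf_t(z).
$$

In sub-network $t$, we have $h_j/h_0=\exp(\alpha\beta(p_c-q_c)/K)$ for $c=(t,j)$. Therefore

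$$
|F-f(z)|\le n e^{-\alpha\beta/K}\quad\text{on }X_K. \tag{4}
$$

For the voting version, put $v_0=-1$. When the right side of (4) is less than one, the unnormalized output of sub-network $t$ is positive if $f_t=1$ and negative if $f_t=0$.

**Remark 1.** The perturbation formula in [7] moves all centers by the same amount $\sigma_t=\alpha\sin(\theta(t-1))$. If the $\sigma_t$ are distinct, our network can be realized in that form with $nT$ rules. Give rule $(t,j)$ the center that rule $j$ has in sub-network $t$, minus $\sigma_t$ in every coordinate. Add an input $x_0$, equal to zero on the data, for which this rule has center $-\sigma_t$ and inverse width $\gamma$. In sub-network $t'$ it acquires the factor $\exp(-\gamma^2(\sigma_{t'}-\sigma_t)^2)$. As $\gamma\to\infty$, the outputs on $X_K$ converge to those above. Theorems 2 and 3 therefore also apply to this realization.

Call $t$ *free* on a subcube $Q$ if $f_t$ is not constant on $Q$, and *determined* otherwise.

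**Lemma 1.** *The oscillation of $f$ on $Q$ is the number of free indices divided by $T$. If $L$ subcubes cover $\{0,1\}^C$, one of them has at most $\log_nL$ determined indices.*

**Proof.** The functions $f_t$ depend on disjoint blocks of coordinates, which proves the first statement.

For the second, choose the blocks independently, each uniformly among the zero vector and the $n-1$ unit vectors. If $t$ is determined on $Q$, then $Q$ either fixes the whole block to zero or fixes one of its coordinates to one. In both cases it admits at most one of the $n$ choices. A subcube with $k$ determined indices thus has probability at most $n^{-k}$. Some subcube in the cover has probability at least $1/L$. □

## 5. Complexity Analysis

### 5.1. Structure of Sums of Product Rules

In this subsection $C$ is arbitrary. A *product function* on $X_K$ has the form $\prod_cu_c(p_c)u'_c(q_c)$, with arbitrary real factors. The *rank* $\operatorname{rk}G$ is the least number of product functions with sum $G$.

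A *subgrid* consists of the points with $p_c,q_c\in H_c$ for all $c$, where $H_c\subseteq[K]$ and $|H_c|\ge4$. Every pattern occurs in every subgrid. Once a subgrid is fixed, "over $Q$" refers to its points whose pattern lies in $Q$.

**Lemma 2.** *For all $D,h$ and all sufficiently large $K$, the following holds. Given $D$ real functions on $[K]$, there are a set $H\subseteq[K]$ of size $h$ and positive functions $\varphi_1,\dots,\varphi_b$ on $H$, with $0\le b\le D$, such that:*

*(a) their span contains the restrictions of the given functions;*

*(b) each ratio $\varphi_{j+1}/\varphi_j$ at least doubles from each element of $H$ to the next.*

**Proof.** Collect the functions into vectors $u(k)\in\mathbb R^D$. By Ramsey's theorem, pass to a long subsequence in which linear independence of a set of vectors depends only on its size. Let $b$ be the largest size of an independent set. The case $b=0$ is trivial. Otherwise the vectors span a $b$-dimensional space. After a further restriction, we can identify this space with $\mathbb R^b$ so that all determinants of $b$ vectors in increasing order are positive.

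Fix $1\le j<b$. Consider increasing tuples $(I,k_1,k_2,k_3,k_4,I')$ with $|I|=j-1$ and $|I'|=b-j-1$. Put

$$
\langle k,k'\rangle=\det\big(u(I),u(k),u(k'),u(I')\big),\qquad
R(k_1,k_2,k_3,k_4)=\frac{\langle k_1,k_3\rangle\langle k_2,k_4\rangle}{\langle k_1,k_2\rangle\langle k_3,k_4\rangle}.
$$

Restrict again so that, for each $j$, the inequality $R\ge2$ holds for all tuples or for none.

We claim that it holds for all. Take $k_1<\dots<k_5$ between $I$ and $I'$. Modulo the span of $u(I)$ and $u(I')$, write $u(k_i)=\lambda_i(u(k_1)+\xi_iu(k_5))$ for $i=2,3,4$. Positivity of the determinants gives $\lambda_i>0$ and $0<\xi_2<\xi_3<\xi_4$. Hence

$$
\frac1{R(k_1,k_2,k_3,k_4)}+\frac1{R(k_2,k_3,k_4,k_5)}
=\frac{\xi_2}{\xi_3}\cdot\frac{\xi_4-\xi_3}{\xi_4-\xi_2}+\frac{\xi_3-\xi_2}{\xi_4-\xi_2}<1.
$$

One of these two values of $R$ exceeds two, which proves the claim.

Reserve the first indices $e_1<\dots<e_{b-1}$ and the last indices $e'_2<\dots<e'_b$, and choose $H$ between them. Define

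$$
\varphi_j(k)=\det\big(u(e_1),\dots,u(e_{j-1}),u(k),u(e'_{j+1}),\dots,u(e'_b)\big).
$$

These functions are positive on $H$. As linear functionals of $u(k)$, they form a basis: with any $e_b\in H$, the $j$th vanishes at $u(e_i)$ for $i<j$ and not at $u(e_j)$. This proves (a). For $k<k'$ in $H$, the ratio $\varphi_{j+1}/\varphi_j$ grows by the factor $R(e_j,k,k',e'_{j+1})\ge2$. This proves (b). □

**Theorem 1.** *Fix $C$, $J$ and $0<\delta\le1/4$, and let $K$ be sufficiently large. Let $\mathcal G$ be any family of at most $J$ functions on $X_K$, each of rank at most $J$. Then there is a subgrid on which every member of $\mathcal G$ is identically zero or nowhere zero. For each nowhere zero member $G$, there is a partition of $\{0,1\}^C$ into at most $\operatorname{rk}G$ subcubes, called its cells, with the following properties.*

*(a) The cells of $G$ are the leaves of a decision tree, and $G$ has constant sign over each cell.*

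*(b) Let $U,V$ be nowhere zero members, and let $Q$ be a cell of $V$. Any two values of $U/V$ over $Q$ that lie in $[1/3,3]$ differ by a factor of at most $1+\delta$.*

*(c) Suppose also that $\operatorname{rk}U=1$. Then either any two values of $U/V$ over $Q$ differ by a factor of at most $1+\delta$, or*

$$
|U/V|>1/\delta\ \text{ over }Q\cap Z,\qquad |U/V|<\delta\ \text{ over }Q\setminus Z,
$$

*where $Z$ is empty, the whole cube or a half-cube.*

**Proof.** *Step 1: Expansion.* Fix a shortest representation of each $G$. For each $c$, apply Lemma 2 to all factors in the variables $p_c$ and $q_c$, of which there are at most $D=2J^2$. We obtain a large set $H_c$ and functions $\varphi_{c,j}$. On the resulting subgrid,

$$
G(p,q)=\sum_{\mu,\nu}M_{\mu\nu}\Phi_\mu(p)\Phi_\nu(q),\qquad \Phi_\mu(p)=\prod_c\varphi_{c,\mu_c}(p_c). \tag{5}
$$

Each product function contributes a matrix of rank at most one to $M$, so $\operatorname{rank}M\le\operatorname{rk}G$.

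Call $\Phi_\mu(p)\Phi_\nu(q)$ a *monomial*, and call a nonzero summand in (5) a *term* of $G$. There are at most $W=D^{2C}$ monomials. Put $\Lambda=5W/\delta$.

*Step 2: Different monomials are far apart.* Two-element subsets of $H_1,\dots,H_C$, together with a pattern, specify a point. Color each tuple of such subsets by recording, for every pattern and every pair of terms $\omega,\omega'$ of members of $\mathcal G$, whether $|\omega/\omega'|$ is above $\Lambda$, below $1/\Lambda$ or between these values. The number of colors is bounded in terms of $C$ and $J$. By Ramsey's theorem, shrink each $H_c$ to a size $h\ge4$ with $2^{h-2}>\Lambda^2$ so that these answers depend only on the pattern.

The answer "between" is impossible for terms with different monomials. Suppose, for example, that their factors in $p_c$ differ. Fix $q_c$ at the end of $H_c$ dictated by the pattern, and fix the other comparisons. Then $p_c$ can run through $h-1$ values without changing the pattern. By Lemma 2, the ratio changes by a factor of at least $2^{h-2}>\Lambda^2$. The case of $q_c$ is the same.

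*Step 3: One bit decides which term is larger.* Take terms $\omega,\omega'$ with different monomials, and put $\Delta=\log|\omega/\omega'|$. This is a function of $p$ plus a function of $q$, so

$$
\Delta(p,q)+\Delta(p',q')=\Delta(p,q')+\Delta(p',q). \tag{6}
$$

Let $Z$ be the set of patterns over which $\Delta>0$. Suppose that $Z$ is neither empty nor the whole cube. Choose $z\in Z$ and $w\notin Z$ that differ in just one coordinate $c_0$. Let $z'\in Z$ and $w'\notin Z$ be arbitrary.

Try to give the four points in (6) the patterns $z,z',w,w'$, in that order. In coordinate $c$, this prescribes four inequalities along the cycle $p_c,q_c,p'_c,q'_c$. They can be satisfied in $H_c$ unless they form a directed cycle, which happens exactly when

$$
z_c=z'_c\ne w_c=w'_c. \tag{7}
$$

If they could be satisfied for every $c$, the two sides of (6) would have opposite signs. Thus (7) holds for some $c$, necessarily $c_0$. Since $z'$ and $w'$ were arbitrary, $Z$ is a half-cube.

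*Step 4: The cells.* A function without terms is zero. For any other $G$, the patterns over which a given term is largest in absolute value form an intersection of the sets in Step 3. The nonempty intersections are subcubes, and we take them as the cells. Over the cell of $\omega$,

$$
|G/\omega-1|\le W/\Lambda=\delta/5. \tag{8}
$$

In particular, $G$ has constant nonzero sign there.

*Step 5: Counting the cells.* Let $(\mu_i,\nu_i)$, $i=1,\dots,L$, index the terms of $G$ that have a cell. Choose $q^0$ with no coordinate at an end of its set $H_c$. Every pattern occurs at some point $(p,q^0)$. Comparing terms at such a point over the $i$th cell, and cancelling $\Phi_{\mu_i}(p)$, gives

$$
|M_{\mu_i\nu_i}|\Phi_{\nu_i}(q^0)>\Lambda\,|M_{\mu_i\nu}|\Phi_\nu(q^0)\qquad(\nu\ne\nu_i).
$$

Hence $\mu_i$ determines $\nu_i$, so the $\mu_i$ are distinct. By symmetry, the $\nu_i$ are distinct. Since $L\le W<\Lambda$, the matrix $\big(M_{\mu_i\nu_k}\Phi_{\nu_k}(q^0)\big)_{i,k\le L}$ is strictly diagonally dominant. Therefore

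$$
L\le\operatorname{rank}M\le\operatorname{rk}G.
$$

*Step 6: The tree.* Consider a subcube that is a union of at least two cells. Color each pair of these cells by the coordinate that decides between their terms. The two cells lie in opposite half-cubes for that coordinate. No triangle has three different colors, since three independent bits could make its terms cyclically ordered.

We use the standard argument that such a coloring has a connected spanning color class. Take a largest set connected in one color $c$. Any cell outside it is joined to it by edges of colors other than $c$. The triangle condition forces all these edges to have the same color, which gives a larger connected set. Thus there is no outside cell.

Consequently, $z_c$ is fixed on every cell under consideration, and both of its values occur. Split on $z_c$ and repeat. This proves (a).

*Step 7: Ratios.* If the leading terms of $U$ and $V$ at a point have different monomials, Step 2 and (8) give $|U/V|>1/\delta$ or $|U/V|<\delta$. If they have the same monomial, then $U/V$ equals the ratio of the two coefficients, up to a factor of at most $\rho=(1+\delta/5)/(1-\delta/5)$. Note that $\rho^2\le1+\delta$.

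Over $Q$, the leading monomial of $V$ is fixed, and $U$ has only one coefficient for it. This proves (b). If $\operatorname{rk}U=1$, then $U$ has only one cell, and (c) follows from Step 3. □

**Corollary 1.** *Let $\chi:\{0,1\}^C\to\{-1,1\}$, and let $K$ be sufficiently large in terms of $C$. The least number of rules of a type-1 system with $\operatorname{sign}y=\chi(z)$ on $X_K$ equals the least number of leaves of a decision tree for $\chi$.*

**Proof.** A tree with $2^C$ leaves always exists. For a system with $N\le2^C$ rules, apply Theorem 1(a) to the numerator of (1) to obtain a tree with at most $N$ leaves.

Conversely, represent the leaves of a tree by the constants $\pm1$. If $G_1$ and $G_0$ have the signs of the two subtrees below a query $z_c$, then $w^{p_c}G_1+w^{q_c}G_0$ has the required sign for large $w$. This gives one signed positive product per leaf. Rescale its factors into $[0,1]$, and absorb the constants into the consequents. □

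### 5.2. Lower Bounds

**Assumption 1.** *The integer $K$ is sufficiently large in terms of $n,T,\varepsilon$, and also of $B$ when a bound $B$ is imposed. The network of Section 4 is then chosen sharp enough that all its votes are correct and $|F-f(z)|\le\eta$ on $X_K$. Here $\eta>0$ is so small that $(\xi T,(\xi+3\eta)T]$ contains no integer for $\xi=2\varepsilon$ or for $\xi=2\varepsilon+1/(2r+1)$, $r\in[T]$.*

By (4), this assumption can always be met. The network and the dataset are fixed before the replacing system is chosen.

**Theorem 2.** *Let Assumption 1 hold, and let $1\le r\le T$. Suppose that $y=\sum_{j=1}^rg_jy_j$ satisfies $|y-F|\le\varepsilon$ on $X_K$, where the $g_j$ are real and $y_j$ is a system with $N_j$ rules. Put $\Pi=N_1\cdots N_r$.*

*(a) If the systems are type-1, then $\Pi\ge n^s$.*

*(b) If they are interval type-2, then $\Pi\ge n^{s/8}$.*

*(c) If they are interval type-2, and all consequents and weights lie in $[-B,B]$, then $\Pi\ge n^{s-2r}$.*

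*(d) If instead $y$ is one general type-2 system with $N$ rules and consequents in $[0,1]$, and $|y-F|\le\varepsilon$ on $X_K$, then for every $r\in[T]$,*

$$
\log_nN\ge\Big(1-2\varepsilon-\frac1{2r+1}\Big)\frac Tr-2 .
$$

By Proposition 1, part (a) is exact, and part (c) with $r=1$ and $B\ge1$ is tight up to the factor $n^2$.

**Proof.** We may assume that every system has at most $n^T$ rules. The families to which we apply Theorem 1 then have sizes and ranks bounded in terms of $n$ and $T$.

Suppose that $y$ oscillates by at most $\eta$ over a subcube $Q$. Then $f$ oscillates by at most $2\varepsilon+3\eta$ on $Q$. Lemma 1 and the choice of $\eta$ show that

$$
Q\text{ has at least }T-\lfloor2\varepsilon T\rfloor=s\text{ determined indices.} \tag{9}
$$

(a) By (3), $y+1=U/V$, where $U$ and $V$ have rank at most $\Pi$ and $V>0$. All values of this ratio lie in $[1/2,5/2]$. Apply Theorem 1 with $\delta\le\eta/3$. By its part (b), $y$ oscillates by at most $\eta$ over each cell of $V$. There are at most $\Pi$ cells, so (9) and Lemma 1 give $\Pi\ge n^s$.

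(b) Consider the right endpoint of one system with $N$ rules, and order its consequents as $v_1\le\dots\le v_N$. By (2), each $E_k=E(v_k)$ has rank at most $N$, and $E_1\ge0$. If $k$ is the largest index with $E_k\ge0$, then

$$
y^+=\frac{\sum_{i\le k}\underline h_iv_i+\sum_{i>k}\overline h_iv_i}{\sum_{i\le k}\underline h_i+\sum_{i>k}\overline h_i}. \tag{10}
$$

Call $k$ the *switch index*. For each choice of all $2r$ switch indices, merge the expressions (10) by (3). Wherever that choice is valid, $y+1=U/V$, with ranks at most $\Pi^2$. Apply Theorem 1, with $\delta\le\eta/3$, to all these functions $U,V$ and all the functions $E_k$.

The switch index equals $k$ exactly when $E_k\ge0>E_{k+1}$, with the second condition omitted for $k=N$. This set of patterns is a union of at most $N^2$ subcubes. Thus $N^3$ subcubes suffice to make one switch index constant, and $\Pi^6$ suffice to make all of them constant.

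Intersect each of these subcubes with the cells of its denominator $V$. We obtain a cover by at most $\Pi^8$ subcubes. By Theorem 1(b), $y$ oscillates by at most $\eta$ over each of them. Hence $\Pi^8\ge n^s$.

(c) Apply Theorem 1 to all lower and upper firing strengths, and to the sums $V=\sum_i\underline h_i$ of the $r$ systems.

*Claim.* Let $Q$ be a subcube of a cell of $V$, for a system with $N$ rules. Fixing at most one more coordinate gives a subcube $Q'$ over which $y^+$ oscillates by at most $2B(N+1)\delta$. The same holds for $y^-$.

To prove this, put $v_i=v_i^+$, $\ell_i=\underline h_i/V$ and $u_i=\overline h_i/V$, so that $\sum_i\ell_i=1$. Call one of these ratios *stable* if, over $Q$, it varies by a factor of at most $1+\delta$ or stays below $\delta$. By Theorem 1(c), an unstable ratio exceeds $1/\delta$ over $Q$ or over one half of $Q$. In particular, every $\ell_i$ is stable.

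If every $u_i$ is stable, put $Q'=Q$ and $v_*=-\infty$. Otherwise choose an unstable $u_i$ with the largest consequent $v_*$, and let $Q'$ be the part of $Q$ over which it exceeds $1/\delta$. Giving this rule its upper strength and all others their lower strengths shows that

$$
y^+\ge v_*-2B\delta\quad\text{over }Q'. \tag{11}
$$

Take points $\mathbf x,\mathbf x'$ over $Q'$. If $y^+(\mathbf x)\le v_*$, then (11) gives $y^+(\mathbf x)-y^+(\mathbf x')\le2B\delta$.

Otherwise the optimal choice at $\mathbf x$ uses $u_i$ only where $v_i>v_*$, so it uses only stable ratios. Let $w_i$ and $w'_i$ be the values of these same ratios at the two points. Then $|w_i-w'_i|\le\delta w_i+\delta$ and $\sum_iw_i\ge1$. The weighted mean $\bar v=\sum_iw'_iv_i/\sum_iw'_i$ is at most $y^+(\mathbf x')$. Therefore

$$
y^+(\mathbf x)-y^+(\mathbf x')\le y^+(\mathbf x)-\bar v=\frac{\sum_i(w_i-w'_i)(v_i-\bar v)}{\sum_iw_i}\le2B(N+1)\delta .
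$$

This proves the claim.

The common refinement of the cells of the $r$ sums $V$ has at most $\Pi$ subcubes. By Lemma 1, one of them has at most $\log_n\Pi$ determined indices. Apply the claim successively to the $2r$ endpoints. Each application determines at most one more index. Over the final subcube, $y$ oscillates by at most $2TB^2(n^T+1)\delta$, which is at most $\eta$ for small $\delta$. Now (9) gives $\log_n\Pi+2r\ge s$.

(d) Apply the construction in (c) to the planes $\lambda_j=2j/(2r+1)$, $j\in[r]$. It gives a subcube with at most $r\log_nN+2r$ determined indices, over which each of their endpoints oscillates by at most $\eta$.

Take points $\mathbf x,\mathbf x'$ over this subcube. Let $[a_j,b_j]$ be the output interval of plane $\lambda_j$ at $\mathbf x$, and put $\lambda_0=a_0=0$ and $b_0=1$. The output intervals are nested. For $\lambda_{j-1}<\lambda<\lambda_j$, the midpoint at $\mathbf x$ therefore exceeds the midpoint at $\mathbf x'$ by at most

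$$
\tfrac12(a_j-a_{j-1}+b_{j-1}-b_j)+\eta .
$$

For $\lambda>\lambda_r$, the excess is at most $b_r-a_r+\eta$. Integration gives

$$
y(\mathbf x)-y(\mathbf x')\le\frac{a_r+1-b_r}{2r+1}+\frac{b_r-a_r}{2r+1}+\eta=\frac1{2r+1}+\eta .
$$

By Lemma 1 and the choice of $\eta$, at most $(2\varepsilon+1/(2r+1))T$ indices are free. Comparing the two counts proves (d). □

**Theorem 3.** *Let $T$ be odd, and let Assumption 1 hold. Suppose that some function of the signs of $r\le T$ system outputs equals the majority vote of the sub-networks on $X_K$. Let $\Pi$ be the product of the rule counts. Then $\Pi\ge n^{(T+1)/2}$ for type-1 systems, normalized or not, and $\Pi\ge n^{(T+1)/16}$ for interval type-2 systems. No margin or bound on the consequents is required.*

**Proof.** Apply Theorem 1(a) to the numerators. For interval systems, first separate the switch indices as in Theorem 2(b). We obtain a cover by at most $\Pi$, respectively $\Pi^8$, subcubes over which all the signs are constant. A majority can be constant on a subcube only if at least $(T+1)/2$ votes are determined. Lemma 1 completes the proof. □

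## 6. Numerical Illustration

### 6.1. Size of the Bounds

Table 1 evaluates the bounds for $n=10$ and for $T=30$, the number of sub-networks used in [7]. This NFNN evaluates 300 firing strengths. The entries follow from Proposition 1 and Theorem 2; they are not experimental results.

**Table 1.** Worst-case number of rules in a single replacing system.

| $\varepsilon$ | Type-1 | Interval type-2, bounded consequents | Interval type-2, any consequents | General type-2, consequents in $[0,1]$ |
|---|---|---|---|---|
| 0.05 | $10^{27}$ | $\ge10^{25}$ | $\ge2372$ | $\ge10^{15}$ |
| 0.10 | $10^{24}$ | $\ge10^{22}$ | $\ge1000$ | $\ge10^{12}$ |
| 0.25 | $10^{15}$ | $\ge10^{13}$ | $\ge75$ | $\ge10^{3}$ |

### 6.2. Moderate Widths

An exponential gap also occurs with moderate widths, at a finer accuracy. This follows from the theorem of Razborov and Sherstov [11]: every real matrix, with rows and columns indexed by Boolean vectors $x$ and $x'$, that is positive where

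$$
\bigwedge_{t=1}^T\bigvee_{j=1}^{T^2}\big(x_{(t,j)}\wedge x'_{(t,j)}\big) \tag{12}
$$

holds and negative elsewhere has rank $2^{\Omega(T)}$.

**Proposition 2.** *There is a $(T^2+1,T)$-network with $d_{li}^2=\alpha^{-1}\ln(20T^3)$ such that every interval type-2 system with consequents in $[0,1]$ that approximates it within $1/(4T)$ on Boolean inputs has $2^{\Omega(T)}$ rules.*

**Proof.** In Section 4, set all base centers to $3/4-\alpha/2$, and move both selected centers by $+\alpha$. Then $h_j/h_0=\exp(2\alpha\beta(x_c+x'_c-3/2))$. Each sub-network is within $1/(20T)$ of its disjunction in (12).

If (12) holds, then $y^-\ge2y-1\ge1-0.6/T$. Otherwise $y^-\le y\le1-0.7/T$. At $\tau=1-0.65/T$, the counterpart of (2) for $y^-$ therefore has the required signs. It is a sum of $N$ products, so its matrix has rank at most $N$. □

## 7. Conclusions and Discussion

Under product inference, an average of $T$ normalized sub-networks with $n$ rules is worth exactly $n^{\lceil(1-2\varepsilon)T\rceil}$ type-1 rules in the worst case. Interval type-2 sets with bounded consequents lower the exponent by at most two. The nonstationary mechanism therefore has representational power that a type-2 system of comparable size can lack, even when the centers move by an arbitrarily small amount.

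These results concern uniform approximation and do not by themselves explain the test accuracies in [7]. The dataset in Theorem 2 is extremely fine, and the membership functions are correspondingly narrow. Proposition 2 avoids this only with a weaker conclusion. We have not determined the exact exponent for unbounded interval consequents, for general type-2 systems or for voting, and the proofs do not cover the minimum T-norm.
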